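\documentclass[journal, onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bx}{\bm{x}}
\newcommand{\br}{\bm{r}}
\newcommand{\bu}{\bm{u}}
\newcommand{\hx}{\hat{\bm{x}}}

\begin{document}

\title{Quantitative Group Testing with Adversarially Perturbed Quantum Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies quantitative group testing (QGT) with adversarially perturbed counts when pools may be queried in quantum superposition. A vector of $n$ bits is to be recovered with at most $k$ errors from an oracle that reports the number of defective items in a pool to within $\pm d$. The perturbation is an arbitrary fixed function of the pool. For $k\le n/8$, classical algorithms need $\Omega(n/\log n)$ queries. One quantum query suffices when $d=0$, but that algorithm reads only the parity of the count, which a perturbation of $\pm1$ can erase.
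We determine the bounded-error quantum pooling complexity up to absolute constants for all $d\ge1$ and $100d^2\le k\le n/8$, and find that it does not grow with $n$. It is $\Theta(d^2)$ for non-adaptive algorithms and $\Theta(d)$ for algorithms with two rounds of parallel queries. Further rounds gain at most a constant factor. Both optimal algorithms are explicit circuits of polynomial size.
We also show that for $Cd\le k\le n/8$, with $C$ an absolute constant, the complexity with unrestricted rounds lies between $\Omega(d+\e^{d^2/(8k)})$ and $O(d\,\e^{Cd^2/k})$. Thus the classical phase transition near $k=d^2$ persists for quantum queries.
\end{abstract}

\section{Introduction}\label{sec:intro}

In group testing, the defective members of a population of $n$ items are located by examining pools of items \cite{Dorfman}. When a test returns the number of defective items in the pool, one speaks of \emph{quantitative group testing} (QGT) or \emph{coin weighing}. With exact counts, $(2+o(1))n/\log_2 n$ non-adaptive tests are necessary and sufficient \cite{ErdosRenyi,Lindstrom,CantorMills}.

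Counts are often inexact, either because the instrument is imprecise or because a database perturbs them on purpose. If an adversary may change every count by up to $d$, one must accept some number $k$ of wrongly classified items. Dinur and Nissim \cite{DinurNissim} and Dwork and Yekhanin \cite{DworkYekhanin} showed that polynomially many queries recover almost all items when $d=o(\sqrt n)$. For $d=n^\delta$ and $k=n^\kappa$, Chen and Wang \cite{ChenWang} found a phase transition at $\kappa=2\delta$. Li and Wang \cite{LiWang} showed that for $0<2\delta\le\kappa<1$ the optimal number of non-adaptive tests, the \emph{pooling complexity}, is of order $\frac{1}{1-2\delta}\frac{n}{\log n}$, and they gave an explicit design. No classical method improves on the order $n/\log n$, because a count carries only $O(\log n)$ bits.

That obstacle disappears if pools can be queried in superposition. Terhal and Smolin \cite{TerhalSmolin} observed that the Bernstein--Vazirani algorithm \cite{BV} solves noiseless coin weighing with a single query. However, it uses nothing but the parity of the count, and already for $d=1$ the adversary can make every answer even. It is therefore natural to ask whether an advantage of this size survives in the model of \cite{LiWang}.

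In this work we show that it does. Our first contribution is to determine the quantum pooling complexity up to absolute constants when $100d^2\le k\le n/8$. It depends on the perturbation $d$ alone. For fixed $0<2\delta<\kappa<1$, the comparison is as follows.
\begin{center}
\begin{tabular}{lc}
\hline
Type of algorithm & Pooling complexity\\
\hline
classical, any number of rounds \cite{ChenWang,LiWang} & $\Theta(n/\log n)$\\
quantum, one round (non-adaptive) & $\Theta(d^2)=\Theta(n^{2\delta})$\\
quantum, two or more rounds & $\Theta(d)=\Theta(n^{\delta})$\\
\hline
\end{tabular}
\end{center}
In particular, for constant $d$, a constant number of queries recovers all but a constant number of the $n$ items. In the language of \cite{DinurNissim}, a database that answers superposition queries by a fixed function with error $d=o(\sqrt n)$ gives away all but $o(n)$ of its bits after $O(d)$ queries. Our second contribution concerns the other side of the phase transition. For $\delta<\kappa<\min\{2\delta,1\}$ and unrestricted rounds, we show that the complexity is $\exp(\Theta(n^{2\delta-\kappa}))$.

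The algorithms start from the observation that the perturbation need not be removed. We write a pool plus the all-ones vector as a sum of three random pools, and we average the sum of the three answers. The averaged perturbation can still have size $d$, but it is now a function of total influence $O(d^2)$. We place this average in the phase of a quantum state and apply a Hadamard transform. The state may be orthogonal to the noiseless one, yet the outcome is within Hamming distance $O(d^2)$ of the data.

Forming the average by sampling takes $O(d^2)$ queries in one round. Amplitude estimation \cite{BHMT} takes $O(d)$ queries, but also $\Theta(d)$ rounds. We reach $O(d)$ queries in two rounds by letting the answer register perform a randomized rounding of the count. This leaves a phase with only two values, whose fluctuation is undone by one reflection.

The converse for one round exploits the absence of this undoing step. When a random perturbation is purified, its registers keep a sample of the pools that were queried. With far fewer than $d^2$ queries, this sample nearly determines the phases applied to the data, and the final states lie close to a subspace that is too small for decoding.

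\subsection*{Related Works}

We know of no earlier treatment of quantum counting queries with bounded adversarial perturbation. Quantum algorithms have been given for the noiseless balance scale \cite{Iwama} and for other noiseless symmetric tests \cite{BelovsJuntas}. Buhrman \emph{et al.} \cite{BNRW} recover $n$ bits with $O(n)$ noisy queries to single bits. Linear functions modulo $q$ can be learned from few quantum queries despite additive errors or rounding \cite{GKZ,AJOP}. There, as in Jordan's gradient algorithm \cite{Jordan}, one coordinate of the query can move the answer by more than the error does. In QGT an item moves the answer by at most one.

Several ingredients have precedents. Encoding a mean as a phase before a Fourier transform underlies quantum gradient and multivariate mean estimation \cite{GAW,CHJ}. Smoothing before differentiation is used in quantum convex optimization \cite{CCLW}, and the link between Fourier sampling and influence is used in junta learning \cite{AticiServedio}. Oshio \emph{et al.} \cite{OWY} parallelize amplitude estimation with an entangled control and logarithmic query depth. The use of Parseval's identity to bound the number of wrong bits follows the Hadamard designs of \cite{DworkYekhanin,LiWang}.

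To get below $d^2$ errors, we apply the exhaustive attack of \cite{DinurNissim} to a few blocks of items. A similar enumeration of block signs appears in \cite{RabaniShpilka}. Our two adaptive converses adapt arguments of Belovs \cite{BelovsDist} and of Bennett \emph{et al.} \cite{BBBV}. The non-adaptive converse uses a purified oracle as in \cite{Zhandry} and ends with a dimension argument as in \cite{Nayak}.

Section~\ref{sec:formulation} defines the problem and states its fundamental limits. Section~\ref{sec:algo} gives the algorithms, and Section~\ref{sec:converse} proves the converses. Section~\ref{sec:conclusion} discusses the assumptions and lists open questions.

\section{The Quantum QGT Problem and Its Fundamental Limits}\label{sec:formulation}

\subsection{Problem formulation}

Let $n,k,d$ be positive integers. The problem has four components.
\begin{enumerate}
\item Data: the vector $\bx\in\{0,1\}^n$ marks the defective items.

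\item Perturbed outcomes: a pool is a vector $\br\in\{0,1\}^n$, and its outcome is the integer
\[
f(\br)=\br\cdot\bx+\nu(\br),\qquad |\nu(\br)|\le d .
\]
The adversary chooses the function $\nu$ once, knowing $\bx$ and the algorithm. Real outcomes as in \cite{LiWang} take this form after rounding to the nearest integer.

\item Quantum queries: the algorithm fixes a modulus $M$. A query is the unitary
\[
\ket{\br,y}\mapsto\ket{\br,\,y+f(\br)\bmod M}.
\]
In the Fourier basis $\ket{\theta}=M^{-1/2}\sum_y\e^{-\ii\theta y}\ket y$, where $\theta$ is a multiple of $2\pi/M$, it reads
\begin{equation}\label{eq:phasequery}
\ket{\br,\theta}\mapsto\e^{\ii\theta f(\br)}\ket{\br,\theta}.
\end{equation}
Negating $y$ before and after a query gives its inverse. A \emph{round} applies any number of queries in parallel to disjoint registers. Before and after each round, the algorithm may apply any unitary that does not depend on $f$. Coins and intermediate measurements are simulated by extra qubits.

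\item Detection: a final measurement yields $\hx\in\{0,1\}^n$. For every $\bx$ and $\nu$, the inequality $\norm{\hx-\bx}_0\le k$ must hold with probability at least $2/3$.
\end{enumerate}

\begin{definition}
For $R\in\{1,2,\dots,\infty\}$, let $s_R^*(n,k,d)$ be the least total number of queries made by an algorithm that meets the detection criterion in at most $R$ rounds. An algorithm with one round is called \emph{non-adaptive}.
\end{definition}

Write $\binom{n}{\le k}=\sum_{j\le k}\binom nj$. A classical algorithm with $s$ queries, even an adaptive and randomized one with exact counts, succeeds on a uniform $\bx$ with probability at most $(n+1)^s\binom{n}{\le k}2^{-n}$. Hence it needs $s=\Omega(n/\log n)$ when $k\le n/8$.

\subsection{Fundamental limits on the pooling complexity}

\begin{theorem}\label{thm:main}
For $100d^2\le k\le n/8$,
\[
s_R^*(n,k,d)=
\begin{cases}
\Theta(d^2), & R=1,\\
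\Theta(d), & 2\le R\le\infty,
\end{cases}
\]
where the implied constants are absolute.
\end{theorem}
\begin{IEEEproof}
The theorem is the conjunction of the next three lemmas.

\begin{lemma}[Achievability]\label{lem:ach}
If $k\ge100d^2$, then $s_1^*(n,k,d)=O(d^2)$ and $s_2^*(n,k,d)=O(d)$.
\end{lemma}

\begin{lemma}[Adaptive Converse]\label{lem:adaptive}
If $k\le n/8$, then $s_\infty^*(n,k,d)\ge (d+1)/(72\pi)$.
\end{lemma}

\begin{lemma}[Non-adaptive Converse]\label{lem:nonadaptive}
If $k\le n/8$, then $s_1^*(n,k,d)>\min\{d^2,n\}/2000$.
\end{lemma}

Lemma~\ref{lem:ach} follows from Theorems~\ref{thm:one} and~\ref{thm:two}. The converses are proved in Sections~\ref{subsec:adaptive} and~\ref{subsec:nonadaptive}.
\end{IEEEproof}

The next theorem covers more demanding detection criteria.

\begin{theorem}\label{thm:transition}
There are absolute constants $c,C>0$ such that for $Cd\le k\le n/8$,
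\[
c\bigl(d+\e^{d^2/(8k)}\bigr)\le s_\infty^*(n,k,d)\le Cd\,\e^{Cd^2/k}.
\]
\end{theorem}
\begin{IEEEproof}
Combine Lemma~\ref{lem:adaptive} with the following two lemmas.

\begin{lemma}[Achievability for Small $k$]\label{lem:achsmall}
There is an absolute constant $C$ such that $s_\infty^*(n,k,d)\le Cd\,\e^{Cd^2/k}$ whenever $k\ge Cd$.
\end{lemma}

\begin{lemma}[Converse for Small $k$]\label{lem:convsmall}
If $k\le n/8$, then $s_\infty^*(n,k,d)\ge\frac16\e^{d^2/(8k)}$.
\end{lemma}

They are proved in Sections~\ref{subsec:small} and~\ref{subsec:adaptive}.
\end{IEEEproof}

For $d=\lceil n^\delta\rceil$, $k=\lceil n^\kappa\rceil$ and $0<\delta<\kappa<1$, Theorem~\ref{thm:transition} gives $s_\infty^*=\Theta(n^\delta)$ if $\kappa\ge2\delta$, and $s_\infty^*=\exp(\Theta(n^{2\delta-\kappa}))$ otherwise.

Both theorems also hold for the sparse problem of \cite{LiWang}, in which $\norm{\bx}_0\le l$ for a given $l\le n$, provided that $k\le l/8$. The algorithms apply unchanged, and the converses apply to the first $l$ items.

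\section{Explicit Construction of Optimal Quantum Pooling}\label{sec:algo}

Section~\ref{subsec:decode} describes a state from which the data can be read. Sections~\ref{subsec:one} and~\ref{subsec:two} prepare it in one and two rounds. These two algorithms use only arithmetic, Fourier transforms and reflections about uniform superpositions, so their circuits have size polynomial in $n$ and $d$. Section~\ref{subsec:small} reduces the number of errors further. Numerical constants are not optimized.

\subsection{Decoding from a smoothed count}\label{subsec:decode}

For $h:\{0,1\}^n\to\mathbb{C}$ and $S\subseteq\{1,\dots,n\}$, let $\hat h(S)=\E_{\bu}\,h(\bu)(-1)^{\sum_{j\in S}u_j}$, with $\bu$ uniform. Let $\bu^{j}$ be $\bu$ with bit $j$ flipped. Parseval's identity gives the formula for total influence \cite{ODonnell}:
\begin{equation}\label{eq:influence}
\sum_S|S|\,|\hat h(S)|^2=\frac14\sum_{j=1}^n\E_{\bu}|h(\bu)-h(\bu^j)|^2 .
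\end{equation}

Let $\Omega=\{1,2,3\}^n$. For $\bu\in\{0,1\}^n$, $\omega\in\Omega$ and $a\in\{1,2,3\}$, let $\br_a(\bu,\omega)$ be $\bu$ with the bits in $\{j:\omega_j=a\}$ flipped. Item $j$ lies in exactly $1+u_j$ of these three pools. Hence
\begin{equation}\label{eq:F}
F(\bu,\omega):=\sum_{a=1}^3f(\br_a(\bu,\omega))=\norm{\bx}_0+\bu\cdot\bx+\sum_{a=1}^3\nu(\br_a(\bu,\omega)).
\end{equation}
For fixed $\bu$, the values of $F$ lie in an interval of length $6d$. For uniform $\omega$, each $\br_a$ flips the bits of $\bu$ independently with probability $1/3$. Therefore
\begin{equation}\label{eq:mu}
\mu(\bu):=\E_\omega F(\bu,\omega)=\norm{\bx}_0+\bu\cdot\bx+g(\bu),\qquad\hat g(S)=3^{1-|S|}\hat\nu(S).
\end{equation}
Define
\[
\ket\Phi=2^{-n/2}\sum_{\bu}\e^{\ii\pi\mu(\bu)}\ket{\bu},\qquad
I(\nu)=\sum_S|S|\,9^{1-|S|}\hat\nu(S)^2 .
\]
Since $t\,9^{1-t}\le1$ for integers $t\ge1$, we have $I(\nu)\le\Var(\nu)\le d^2$, the variance being taken over a uniform pool. The \emph{decoder} applies a Hadamard gate to each of the $n$ qubits and measures them.

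\begin{lemma}\label{lem:decode}
For any real function $\nu$, the decoder applied to $\ket\Phi$ satisfies $\E\norm{\hx-\bx}_0\le\pi^2I(\nu)$. In particular, $\norm{\hx-\bx}_0\le100I(\nu)$ with probability at least $0.9$.
\end{lemma}
\begin{IEEEproof}
Put $h=\e^{\ii\pi g}$. By \eqref{eq:mu}, the outcome that differs from $\bx$ exactly on $S$ has amplitude $\pm\hat h(S)$. We have $|h(\bu)-h(\bu^j)|\le\pi|g(\bu)-g(\bu^j)|$. Applying \eqref{eq:influence} to $h$ and to $g$,
\[
\E\norm{\hx-\bx}_0=\sum_S|S|\,|\hat h(S)|^2\le\pi^2\sum_S|S|\,\hat g(S)^2=\pi^2I(\nu).
\]
The second claim is Markov's inequality.
\end{IEEEproof}

We shall repeatedly use that two unit vectors at distance $\varepsilon$ assign probabilities differing by at most $\varepsilon$ to any measurement event.

\subsection{A non-adaptive construction}\label{subsec:one}

In this construction each query may have its own perturbation function. The data may also differ from query to query, a situation proposed for study in \cite{LiWang}.

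\begin{theorem}[One Round]\label{thm:one}
There is a non-adaptive algorithm with $27000d^2$ queries and the following guarantee. Suppose query $i$ is answered by $f_i(\br)=\br\cdot\bx_i+\nu_i(\br)$, where the $f_i$ are fixed in advance, $|\nu_i|\le d$, and every $\bx_i$ agrees with $\bx$ outside a set $J$. Then with probability at least $0.8$, the output differs from $\bx$ in at most $100d^2$ positions outside $J$.
\end{theorem}
\begin{IEEEproof}
Let $m=9000d^2$ and $M=2m$. Draw $\omega_1,\dots,\omega_m$ independently and uniformly from $\Omega$. Prepare the uniform superposition over $\bu$ and compute the $3m$ pools $\br_a(\bu,\omega_t)$. Query all of them with $\theta=\pi/m$, uncompute the pools, and apply the decoder.

First suppose that all $\bx_i$ equal $\bx$. By \eqref{eq:phasequery}, $\ket{\bu}$ acquires the phase $\e^{\ii\pi\bar F(\bu)}$, where $\bar F(\bu)$ is an average of $m$ independent terms. Each term lies in an interval of length $6d$, so $\bar F(\bu)$ has variance at most $9d^2/m$. Its mean is $\mu(\bu)$ from \eqref{eq:mu} for the real function $\nu=\frac1{3m}\sum_i\nu_i$, which is bounded by $d$. The expected squared distance of the state from $\ket\Phi$ is thus at most $9\pi^2d^2/m<0.01$. Lemma~\ref{lem:decode} gives success probability at least $0.9-0.1$.

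In general, fix $\omega_1,\dots,\omega_m$. The differences $\bx_i-\bx$ contribute a phase that depends only on the bits $u_j$ with $j\in J$. This is a unitary on the qubits in $J$, so it does not change the distribution of the other output bits.
\end{IEEEproof}

If at most $b$ items change from one query to the next, then $|J|=O(bd^2)$. With probability at least $0.8$ the total error is then $O((1+b)d^2)$, whatever the value of $n$.

\subsection{A two-round construction}\label{subsec:two}

The map $\ket{\bu,\omega,y}\mapsto\ket{\bu,\omega,y\pm F(\bu,\omega)}$ costs three queries in one round. Indeed, in the Fourier basis of $y$ it multiplies by $\e^{\pm\ii\theta F(\bu,\omega)}$. So we copy $\pm\theta$ into three answer registers, compute the three pools, query them in parallel, and erase the copies and pools. We call a pair of registers $(\omega,y)$ a \emph{block}. Any number of blocks can be processed in one round with the same $\bu$.

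Let $W$ be an even positive integer, and let $4W$ divide $M$. Define two states of a block,
\[
\ket{a_\pm}=\frac1{\sqrt{|\Omega|M}}\sum_{\omega,y}\ii^{\pm\lfloor y/W\rfloor}\ket{\omega,y}.
\]
Fix $\bu$ and omit it from the notation. Subtracting $F$ from $y$ turns $\ket{a_\pm}$ into
\[
\ket{A_\pm}=\frac1{\sqrt{|\Omega|M}}\sum_{\omega,y}\ii^{\pm\lfloor(y+F(\omega))/W\rfloor}\ket{\omega,y}.
\]
For an integer $c$, let $\ell_c(y)=\lfloor(y+c-W/2)/W\rfloor$, and let $D_c$ multiply $\ket{\omega,y}$ by $\e^{-\ii\pi(\ell_c(y)+1/2)/2}$. With $\ket{+}$ the uniform superposition over $(\omega,y)$, put
\[
V_c=D_c\,\bigl(2\ket+\bra+-\mathbf{I}\bigr)\,D_c .
\]
This unitary depends on neither $f$ nor $\bu$.

\begin{lemma}\label{lem:gadget}
Suppose $|F(\omega)-c|\le W/2$ for all $\omega$, and let $\Delta=2(\mu-c)/W$. Then
\[
\bra{A_-}V_c\ket{A_+}=1+\ii\Delta-\Delta^2 .
\]
Moreover, $\bigl|\bra{A_-}V_c\ket{A_+}^p-\e^{\ii p\Delta}\bigr|\le p\Delta^2$ for every integer $p\ge1$.
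\end{lemma}
\begin{IEEEproof}
The integer $F(\omega)-c+W/2$ lies in $[0,W]$. Hence
\[
\beta(\omega,y):=\lfloor(y+F(\omega))/W\rfloor-\ell_c(y)
\]
is $0$ or $1$, and its average over $y$ is $(F(\omega)-c+W/2)/W$. So the sign $\sigma=2\beta-1$ has average $\Delta$ over $(\omega,y)$.

Let $\zeta=\e^{\ii\pi\sigma/4}=(1+\ii\sigma)/\sqrt2$. Up to normalization, $D_c\ket{A_+}$ has amplitudes $\zeta$, and $D_c^\dagger\ket{A_-}$ has amplitudes $\bar\zeta$. Since $\zeta^2=\ii\sigma$,
\[
\bra{A_-}V_c\ket{A_+}=2(\E\zeta)^2-\E[\zeta^2]=(1+\ii\Delta)^2-\ii\Delta=1+\ii\Delta-\Delta^2 .
\]
As $|\Delta|\le1$, this number differs from $\e^{\ii\Delta}$ by at most $\Delta^2/2+\Delta^4/24+|\Delta|^3/6\le\Delta^2$. Both numbers lie in the closed unit disc, on which $z\mapsto z^p$ is $p$-Lipschitz.
\end{IEEEproof}

Thus $p$ blocks accumulate the phase $p\Delta$ at a loss of only $p\Delta^2$. It suffices to know $\mu$ to within a small multiple of $W/\sqrt p$, and ordinary sampling in the first round provides such an estimate.

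\begin{theorem}[Two Rounds]\label{thm:two}
Let $f(\br)=\br\cdot\bx+\nu(\br)$ be integer-valued with a known bound on $|f|$. Suppose that the values of $\nu$ lie in some interval of length $2d$. There is an algorithm with two rounds and $O(d)$ queries whose output satisfies
\[
\norm{\hx-\bx}_0\le100I(\nu)\le100\Var(\nu)\le100d^2
\]
with probability at least $0.8$.
\end{theorem}
\begin{IEEEproof}
Let $W=32000d$, and let $p$ be the integer nearest to $\pi W/2$. Take a multiple $M$ of $4W$ so large that $F$ is determined by its residue. The algorithm has five steps.
\begin{enumerate}
\item Prepare the uniform superposition over $\bu$. Prepare $p$ \emph{signal blocks} in the state $\ket{a_+}$. Prepare $d$ \emph{pilot blocks}, each with $\omega$ in uniform superposition and $y=0$.
\item Round one: add $F$ in every pilot block and subtract $F$ in every signal block.
\item Compute the average of the $d$ pilot values, rounded to a nearest integer $c$. Apply $V_c$ to every signal block, multiply by $(-1)^c$, and uncompute $c$.
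\item Round two: subtract $F$ in every pilot block and add $F$ in every signal block.
\item Apply the decoder to the register holding $\bu$.
\end{enumerate}
The number of queries is $6(p+d)=O(d)$.

Steps 2--4 preserve $\bu$, so fix its value. Let $\ket{\mathrm{end}}$ be the state in which the pilot blocks are as in step 1 and every signal block is $\ket{a_-}$. It does not depend on $\bu$. Its preimage under step 4 has the pilot blocks as they are after step 2, and every signal block equal to $\ket{A_-}$. The amplitude of $\ket{\mathrm{end}}$ after step 4 is therefore
\[
\gamma=\E_c\bigl[(-1)^c\bra{A_-}V_c\ket{A_+}^p\bigr],
\]
where $c$ is the rounded average of $d$ independent samples of $F$.

This $c$ lies between the smallest and largest values of $F$. So $|F(\omega)-c|\le6d\le W/2$, and Lemma~\ref{lem:gadget} applies. We also have
\[
|p\Delta-\pi(\mu-c)|\le|\Delta|/2,\qquad
\E(\mu-c)^2\le2\cdot\frac{9d^2}{d}+\frac12\le19d .
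\]
Using $p\le2W$,
\[
|\gamma-\e^{\ii\pi\mu}|\le p\,\E\Delta^2+\frac12\E|\Delta|\le\frac{152d}{W}+\frac{5d}{W}\le\frac1{200}.
\]
The blocks are in a unit vector, whose squared distance from $\e^{\ii\pi\mu}\ket{\mathrm{end}}$ is at most $2|\gamma-\e^{\ii\pi\mu}|\le0.01$. This holds for every $\bu$. Hence the whole state is within $0.1$ of $\ket\Phi\ket{\mathrm{end}}$, and Lemma~\ref{lem:decode} finishes the proof.
\end{IEEEproof}

The bound in terms of $I(\nu)$ also covers random perturbations. Suppose the values $\nu(\br)\in[-d,d]$ are independent with a common mean. Then $\E\hat\nu(S)^2\le d^22^{-n}$ for $S\neq\emptyset$, and so $\E I(\nu)\le nd^2(5/9)^n$. If this is below $10^{-3}$, the algorithm recovers $\bx$ exactly with probability at least $0.7$, even when $d$ exceeds $n$.

\subsection{Reducing the number of errors below $d^2$}\label{subsec:small}

The next theorem implies Lemma~\ref{lem:achsmall}: stop the algorithm once it has used three times the stated number of queries. Here we bound only the number of queries, not the running time.

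\begin{theorem}\label{thm:lasvegas}
There is an absolute constant $C$ such that for $k\ge Cd$, some algorithm makes at most $Cd\,\e^{Cd^2/k}$ queries in expectation and always outputs $\hx$ with $\norm{\hx-\bx}_0\le k$.
\end{theorem}
\begin{IEEEproof}
Any candidate $\hx$ satisfies
\[
\norm{\hx-\bx}_0=\norm{\hx}_0-\hx\cdot\bx+(\bm1-\hx)\cdot\bx .
\]
So two queries \emph{check} its distance from $\bx$ to within $2d$. Let $K$ be a sufficiently large absolute constant. Suppose we hold $\hx$ such that $\bm z=\bx-\hx$ satisfies $\norm{\bm z}_0\le w$, where $w\ge Kd$. We show how to halve $w$.

\underline{Step A: a new oracle.}
Assign the items independently and uniformly to $L=\lceil K^2d^2/w\rceil$ groups $G_1,\dots,G_L$. Put $a_i(\br)=\sum_{j\in G_i}(2r_j-1)z_j$. For $\epsilon\in\{\pm1\}^L$, let $\br^\epsilon$ be $\br$ complemented on the groups with $\epsilon_i=-1$. The function
\[
h(\br)=f(\br)-f(\bm1-\br)-(2\br-\bm1)\cdot\hx
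\]
is within $2d$ of $\sum_ia_i(\br)$. Hence $\bm a(\br)$ belongs to the closed convex set
\[
\Bigl\{\bm b\in\mathbb R^L:\ \Bigl|\sum_i\epsilon_ib_i-h(\br^\epsilon)\Bigr|\le2d\ \text{ for all }\epsilon\Bigr\}.
\]
Let $\bm b(\br)$ be the unique point of this set with the least $\ell_4$ norm, and define
\[
f'(\br)=\br\cdot\hx+\Bigl\lfloor\frac12\sum_ib_i(\br)\Bigr\rfloor .
\]
This value is determined by the $2^L$ outcomes $f(\br^\epsilon)$. One query to $f'$ therefore costs $2^{L+1}$ queries to $f$, including uncomputation.

\underline{Step B: its perturbation.}
Let $\bm v=\bm b-\bm a$. The constraints give $\norm{\bm v}_1\le4d$, and minimality gives $\norm{\bm v}_4\le2\norm{\bm a}_4$. Uniqueness gives $v_i(\br^\epsilon)=\epsilon_iv_i(\br)$, so $\E_{\br}(\sum_iv_i)^2=\E_{\br}\norm{\bm v}_2^2$.

If $G_i$ contains $w_i$ nonzero entries of $\bm z$, then $\E_{\br}a_i^4\le3w_i^2$. Also $\E\sum_iw_i^2\le w+w^2/L$. H\"older's inequality gives $\norm{\bm v}_2^2\le\norm{\bm v}_1^{2/3}\norm{\bm v}_4^{4/3}$. Averaging over $\br$ and the groups, and using Jensen's inequality,
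\[
\E\norm{\bm v}_2^2\le\bigl(768d^2(w+w^2/L)\bigr)^{1/3}\le12wK^{-2/3}.
\]
The perturbation $\nu'(\br)=f'(\br)-\br\cdot\bx$ is the sum of the constant $-\frac12\sum_jz_j$, the term $\frac12\sum_iv_i(\br)$, and a rounding error in $(-1,0]$. So its values lie in an interval of length $6d$, and for large $K$,
\[
\E\Var(\nu')\le6wK^{-2/3}+\frac12\le\frac{w}{4000}.
\]
With probability at least $0.9$ over the groups, $\Var(\nu')\le w/400$. Apply Theorem~\ref{thm:two} to $f'$, with $3d$ in place of $d$. This uses $O(d2^L)$ queries to $f$, and with probability at least $0.72$ it returns a candidate within $w/4$ of $\bx$. Repeat with fresh groups until the checked distance is at most $3w/8$. Since $2d\le w/8$, this takes $O(1)$ attempts in expectation, and the accepted candidate is always within $w/2$ of $\bx$.

\underline{Step C: iteration.}
Begin by repeating the algorithm of Theorem~\ref{thm:two} on $f$ until the checked distance is at most $102d^2$. The true distance is then at most $104d^2$. Let $T\ge0$ be the least integer with $2^Tk\ge104d^2$, and apply the halving step with $w=2^Tk,\dots,2k$. Each step has $L\le K^2d^2/k+1$, and $T+1\le\e^{208d^2/k}$. Adding the expected costs proves the theorem.
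\end{IEEEproof}

\section{Proofs of the Fundamental Limits}\label{sec:converse}

Only the converses remain. A random function $f$ with independent values can be \emph{purified}. We keep one register for each pool, with amplitudes equal to the square roots of the probabilities of its values, and we let these registers control the queries. This leaves the distribution of the output unchanged.

\subsection{Proof of the adaptive converses (Lemmas~\ref{lem:adaptive} and~\ref{lem:convsmall})}\label{subsec:adaptive}

For Lemma~\ref{lem:adaptive} we use the adversary matrix of \cite{BelovsDist}. Let $\alpha=\pi/(2d+2)$. For an integer $t$, let
\[
\psi_t(y)=\frac{\cos(\alpha(y-t))}{\sqrt{d+1}}\quad\text{if }|y-t|\le d,
\]
and $\psi_t(y)=0$ for other integers $y$. Summing over a full period shows that $\norm{\psi_t}=1$ and $\langle\psi_t,\psi_{t+1}\rangle=\cos\alpha$. Draw the outcomes independently, with $\Pr\{f(\br)=y\}=\psi_{\br\cdot\bx}(y)^2$.

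A successful algorithm makes at most $\frac23k+\frac13n\le\frac5{12}n$ errors in expectation. Average over a uniform $\bx$ and over the items. We obtain an item $j$ and vectors $\bx,\bx'$ differing only at $j$, for which the probabilities $q,q'$ of $\hat x_j=1$ satisfy $|q-q'|\ge1/6$.

If $r_j=0$, let $\Gamma_{\br}=\mathbf I$. Otherwise write $\psi=\psi_{\br\cdot\bx}$ and $\psi_{\br\cdot\bx'}=\cos\alpha\,\psi+\sin\alpha\,\chi$, where $\chi$ is a unit vector orthogonal to $\psi$, and let
\[
\Gamma_{\br}=\cos\alpha\,\mathbf I+\sin\alpha\,(\chi\psi^{\mathsf T}-\psi\chi^{\mathsf T}).
\]
Then $\norm{\Gamma_{\br}}\le1$ and $\Gamma_{\br}\psi_{\br\cdot\bx}=\psi_{\br\cdot\bx'}$. Put $\Gamma=\bigotimes_{\br}\Gamma_{\br}$, and follow the quantity $\bra{\Psi'}\Gamma\ket\Psi$, where $\ket\Psi,\ket{\Psi'}$ are the purified states for $\bx,\bx'$.

This quantity starts at $1$, and the algorithm's own unitaries preserve it. For given $(\br,\theta)$, a query acts as a unitary $Z$ on register $\br$ alone. Since $\norm{Z^\dagger\Gamma_{\br}Z-\Gamma_{\br}}\le2\sin\alpha$, a query changes the quantity by at most $2\alpha$. At the end, splitting according to the value of $\hat x_j$ bounds its modulus by
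\[
\sqrt{qq'}+\sqrt{(1-q)(1-q')}\le\sqrt{1-(q-q')^2}\le1-\frac1{72}.
\]
So the number $s$ of queries satisfies $2\alpha s\ge1/72$, which is Lemma~\ref{lem:adaptive}.

For Lemma~\ref{lem:convsmall}, let $\bx$ be uniform on the first $8k$ items and zero elsewhere. Put $f_0(\br)=\lfloor\frac12\sum_{j\le8k}r_j\rfloor$. The adversary answers $f_0(\br)$ if this is within $d$ of $\br\cdot\bx$, and answers truthfully otherwise. By Hoeffding's inequality, any fixed pool gets an answer different from $f_0(\br)$ with probability at most $\rho=2\e^{-d^2/(4k)}$.

Let $\ket{\Psi_t}$ be the state before query $t$ when the oracle is $f_0$. Let $Q_{\bx}$ project onto the pools on which the two oracles differ. Replacing the queries one at a time \cite{BBBV} shows that the final states are within distance $2\sum_{t=1}^s\norm{Q_{\bx}\Psi_t}$. The expectation of this distance is at most $2s\sqrt\rho$. With the oracle $f_0$, the output is independent of $\bx$. By Hoeffding's inequality it is then within $k$ of $\bx$ with probability at most $\e^{-9k/4}<1/9$. Hence $2s\sqrt\rho\ge5/9$, and Lemma~\ref{lem:convsmall} follows.

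\subsection{Proof of the non-adaptive converse (Lemma~\ref{lem:nonadaptive})}\label{subsec:nonadaptive}

Suppose that a non-adaptive algorithm succeeds with $s\le\min\{d^2,n\}/2000$ queries. Lemma~\ref{lem:adaptive} gives $s\ge1$, so $n\ge2000$. Let $\bx$ be uniform, and let the $\nu(\br)$ be independent and uniform on the $N=2d+1$ integers in $[-d,d]$. Their characteristic function is
\[
\phi(t)=\frac1N\sum_{|j|\le d}\e^{\ii jt}=\frac{\sin(Nt/2)}{N\sin(t/2)} .
\]
For $0<|t|\le\pi$ we have
\begin{equation}\label{eq:phi}
|\phi(t)|\le\frac{\pi}{N|t|},\qquad\frac{t^2\phi(t)^2}{1-\phi(t)^2}\le\frac{67}{N^2}.
\end{equation}
The first bound follows from $|\sin(t/2)|\ge|t|/\pi$. It implies the second when $|t|\ge2\pi/N$, because then $\phi^2\le1/4$. For smaller $|t|$ we have $0\le\phi\le1$. The inequality $1-\cos y\ge2y^2/\pi^2$, valid for $|y|\le\pi$, then gives
\[
1-\phi^2\ge1-\phi\ge\frac{t^2(N^2-1)}{6\pi^2}\ge\frac{t^2N^2}{67}.
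\]

\underline{Step A: what the perturbation registers record.}
Write the state before the queries as $\sum_\tau\ket\tau\ket{\xi_\tau}$, where $\tau=(\br_1,\theta_1,\dots,\br_s,\theta_s)$. Let $\theta_\tau(\br)\in(-\pi,\pi]$ be congruent modulo $2\pi$ to the sum of those $\theta_i$ with $\br_i=\br$. It is nonzero for at most $s$ pools. Put
\[
\bm U_\tau=\sum_{\br}\theta_\tau(\br)\,\br\in\mathbb R^n .
\]
Purify $\nu$, and expand each of its registers in the Fourier basis of $\Z_N$. The joint basis is indexed by maps $\Lambda:\{0,1\}^n\to\Z_N$. By \eqref{eq:phasequery}, the state after the round is $\sum_\Lambda\ket\Lambda\ket{\Psi_{\bx,\Lambda}}$, where
\begin{equation}\label{eq:state}
\ket{\Psi_{\bx,\Lambda}}=\sum_\tau\e^{\ii\bm U_\tau\cdot\bx}\prod_{\br}\phi\Bigl(\theta_\tau(\br)-\frac{2\pi\Lambda(\br)}N\Bigr)\ket\tau\ket{\xi_\tau}.
\end{equation}
The squared norms of these terms form a probability distribution $P(\tau,\Lambda)$ that does not depend on $\bx$. Different $\tau$ give orthogonal terms, so $\norm{\Psi_{\bx,\Lambda}}^2$ equals the marginal $P(\Lambda)$.

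Given $\tau$, the values $\Lambda(\br)$ are independent, and $\Lambda(\br)\ne0$ with probability $p_{\br}=1-\phi(\theta_\tau(\br))^2$. This probability vanishes exactly when $\theta_\tau(\br)=0$. In particular, $\Lambda$ has at most $s$ nonzero values.

\underline{Step B: approximating $\bm U_\tau$ by the recorded pools.}
Set $\theta'(\br)=\theta_\tau(\br)/p_{\br}$ if $\Lambda(\br)\ne0$, and $\theta'(\br)=0$ otherwise. Given $\tau$, these variables are independent with means $\theta_\tau(\br)$. By \eqref{eq:phi}, their variances are at most $67/N^2$.

Round each $\theta'(\br)$ up or down to a multiple $\theta''(\br)$ of $2\pi/N$, independently and without bias. Exact multiples are left unchanged. Rounding adds at most $\pi^2/N^2$ to each variance. Thus $\bm U'=\sum_{\br}\theta''(\br)\br$ satisfies
\begin{equation}\label{eq:approx}
\E\norm{\bm U_\tau-\bm U'}_2^2\le\frac{77sn}{N^2}\le\frac{20sn}{d^2}.
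\end{equation}
For each $(\tau,\Lambda)$, fix a choice of roundings that minimizes $\norm{\bm U_\tau-\bm U'}_2$. Then $\bm U'$ is a function of $(\tau,\Lambda)$, and \eqref{eq:approx} still holds.

\underline{Step C: given $\Lambda$, there are few likely values of $\bm U'$.}
Write $\theta''(\br)\equiv\frac{2\pi}N(\Lambda(\br)+m(\br))\pmod{2\pi}$, with the integer $m(\br)$ of least absolute value. The support of $m$ lies in that of $\Lambda$. On that support,
\[
|m(\br)|\le1+\frac N{2\pi}|\theta'(\br)-\theta_\tau(\br)|+B(\br),
\]
where $B(\br)$ is the distance from $N\theta_\tau(\br)/(2\pi)-\Lambda(\br)$ to $N\Z$.

Fix $\tau$ and a pool with $\theta_\tau(\br)\ne0$. The middle term, restricted to the event $\Lambda(\br)\ne0$, has expectation
\[
\frac N{2\pi}|\theta_\tau(\br)|\,\phi(\theta_\tau(\br))^2\le\frac12
\]
by \eqref{eq:phi}. Also by \eqref{eq:phi}, a value of $\Lambda(\br)$ at distance $B>0$ has probability at most $1/(4B^2)$. At most two values have $B$ in any interval $[j,j+1)$. Hence $\E\sqrt{B(\br)}\le1+\frac12\sum_{j\ge1}j^{-3/2}<3$. Summing over the pools,
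\[
\E\sum_{\br}\sqrt{|m(\br)|}\le5s .
\]

Call $(\tau,\Lambda)$ \emph{regular} if this sum is at most $50s$. Irregular pairs have total probability at most $0.1$. For fixed $\Lambda$, the number of maps $m$ that occur in regular pairs is at most
\[
\e^{50s}\Bigl(\sum_{j\in\Z}\e^{-\sqrt{|j|}}\Bigr)^s\le\e^{50s}5^s\le\e^{52s}.
\]
The function $\bx\mapsto\e^{\ii\bm U'\cdot\bx}$ is determined by $\Lambda$ and $m$. So for fixed $\Lambda$, regular pairs give at most $\e^{52s}$ such functions.

\underline{Step D: counting dimensions.}
For $\bm v\in\mathbb R^n$, the squared moduli of the Fourier coefficients of $\bx\mapsto\e^{\ii\bm v\cdot\bx}$ sum to one. By \eqref{eq:influence}, their mean degree is at most $\norm{\bm v}_2^2/4$. Hence the coefficients of degree above $n/16$ have total weight at most $4\norm{\bm v}_2^2/n$.

We modify \eqref{eq:state} in two ways. We delete the irregular terms. In each regular term, we write $\e^{\ii\bm U_\tau\cdot\bx}=\e^{\ii\bm U'\cdot\bx}\e^{\ii(\bm U_\tau-\bm U')\cdot\bx}$ and truncate the second factor to degree at most $n/16$. Call the result $\ket{\tilde\Psi_{\bx,\Lambda}}$. By the orthogonality of different $\tau$ and by \eqref{eq:approx},
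\begin{equation}\label{eq:close}
\E_{\bx}\sum_\Lambda\norm{\Psi_{\bx,\Lambda}-\tilde\Psi_{\bx,\Lambda}}^2\le0.1+\frac{80s}{d^2}\le0.14 .
\end{equation}
For fixed $\Lambda$, the coefficients of $\ket{\tilde\Psi_{\bx,\Lambda}}$, viewed as functions of $\bx$, lie in a space of dimension at most $H=\e^{52s}\binom n{\le n/16}$. So these vectors, as $\bx$ varies, span a space of dimension at most $H$. Let $Y_\Lambda$ be the orthogonal projector onto it. Then \eqref{eq:close} remains true with $Y_\Lambda\Psi_{\bx,\Lambda}$ in place of $\tilde\Psi_{\bx,\Lambda}$.

Let $\Pi_{\bx}$ be the projector for the event that the output is within $k$ of $\bx$, including the algorithm's last unitary. Then $\sum_{\bx}\Pi_{\bx}=\binom n{\le k}\mathbf I$, and
\[
\E_{\bx}\sum_\Lambda\norm{\Pi_{\bx}Y_\Lambda\Psi_{\bx,\Lambda}}^2
\le2^{-n}\sum_\Lambda P(\Lambda)\sum_{\bx}\mathrm{tr}(\Pi_{\bx}Y_\Lambda)
\le2^{-n}\binom n{\le k}H .
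\]
The binary entropies of $1/8$ and $1/16$ sum to less than $0.89$. The last expression is therefore at most $\e^{52s}2^{-0.11n}\le\e^{-n/20}$. By the triangle inequality, the success probability satisfies
\[
\E_{\bx}\sum_\Lambda\norm{\Pi_{\bx}\Psi_{\bx,\Lambda}}^2\le\bigl(\sqrt{0.14}+\e^{-n/40}\bigr)^2<\frac23 .
\]
This contradiction proves Lemma~\ref{lem:nonadaptive}.

\section{Discussion, Conclusion, and Future Work}\label{sec:conclusion}

\subsection{Discussion}

The algorithms need coherent access to the counts. A database that measures each pool before answering reduces the problem to the classical one. The two-round algorithm also uses that the second round sees the same perturbation function as the first, whereas the one-round algorithm needs no such consistency. Finally, the numbers of rounds refer to an oracle that adds its answer to a register. An oracle that writes its answer by bitwise XOR simulates this one with twice as many queries and rounds.

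Lemma~\ref{lem:gadget} is not specific to QGT. Together with the pilot blocks, it turns the mean of any integer function with range of length $O(d)$ into a phase, up to a small constant error, using $O(d)$ additions of that function in two rounds.

\subsection{Conclusion}

Classically, the cost of QGT with adversarial perturbation is governed by the number of items. With quantum queries and $100d^2\le k\le n/8$, it is governed by the perturbation alone: $\Theta(d^2)$ in one round and $\Theta(d)$ in two or more. The limit on accuracy is less sensitive to the model. At the level of exponents, polynomially many queries suffice when $\kappa\ge2\delta$ and do not suffice when $\kappa<2\delta$, as in the classical case.

\subsection{Future works}

The following questions remain open.
\begin{enumerate}
\item The critical window: for $d^2/\log d\ll k\ll d^2$, the bounds of Theorem~\ref{thm:transition} differ by a factor $d^{o(1)}$. We do not know the exact order there.
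\item Changing perturbations: if the adversary uses a new function for every query, Theorem~\ref{thm:one} gives $O(d^2)$ queries. Our matching converse covers only non-adaptive algorithms.
\item Gross errors: suppose that a constant fraction of the pools receive arbitrary answers, and the others are perturbed by at most $d$. Do $O(d)$ queries still suffice?
\end{enumerate}

\end{document}
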